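# Near-Linear Approximation of Finite-Horizon Objectives in Markov Chains with Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hitting probabilities, discounted sums and mean payoffs of a Markov Chain (MC) with constant treewidth can be computed with linearly many arithmetic operations, by eliminating states along a tree decomposition. All three objectives have an infinite horizon. Elimination forgets how many steps a path takes, so it does not give the probability of hitting a target *within $k$ steps*.

We show that treewidth helps for finite horizons as well. Given an MC with $n$ states, a tree decomposition of width $t$ and a horizon $k$, we compute the $k$-step hitting probabilities of all states, up to additive error $\varepsilon$, in $n\cdot t^{\omega}\cdot\mathrm{polylog}(nk/\varepsilon)$ bit operations. Here $\omega\le 3$ is the exponent of matrix multiplication. The algorithm is deterministic and assumes nothing about reversibility, periodicity or mixing. More generally, it approximates $A^kv$ for every matrix $A$ with such a decomposition, with an extra polylogarithmic dependence on a given bound on the norms of $v,A,\dots,A^k$. This covers transient distributions, finite-horizon rewards and continuous-time chains. Unless P = NP, there is no such algorithm for finite-horizon rewards in Markov Decision Processes of treewidth 2.

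## 1 Introduction

*Markov Chains and Treewidth.* MCs are a basic model of randomized systems. Those that arise from control-flow graphs of structured programs have small treewidth [19]. Asadi, Chatterjee, Goharshady, Mohammadi and Pavlogiannis [2] exploit this by eliminating states in an order given by a tree decomposition. They obtain hitting probabilities, discounted sums and mean payoffs of all $n$ states with $O(n\cdot t^2)$ arithmetic operations.

*Finite Horizons.* Many specifications contain a deadline. The step-bounded until operator of the logic PCTL asks, for every state, for the probability of hitting a target within $k$ steps [3,11]. Transient distributions and accumulated rewards are of the same kind, and dedicated tools for finite horizons continue to be developed [12]. Each of these problems amounts to computing $P^kv$ for a matrix $P$ and a vector $v$. We ask whether small treewidth makes this as cheap as the infinite-horizon problems, up to logarithmic factors.

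*Analysis Algorithms.* There are three standard approaches. Iteration performs $k$ sparse matrix-vector products. Repeated squaring performs $O(\log k)$ matrix products, but the matrices become dense. Numerical inversion of generating functions [1] solves a discounted problem for many complex discount factors. Each of these problems can be solved as in [2], but $\Omega(n)$ of them may be needed (Example 1). For $k\ge n$, all three approaches take at least quadratic time in the worst case, even at constant treewidth.

*Our Contributions.* The input includes a tree decomposition of width $t$, all states share the same horizon, and errors are additive. We count bit operations.

1. *Step-bounded hitting probabilities.* We compute them for all states of an MC, up to error $\varepsilon$, in time $n\cdot t^\omega\cdot\mathrm{polylog}(nk/\varepsilon)$ (Theorem 2).
2. *Matrix powers.* For any complex matrix $A$ with a decomposition of width $t$, we approximate $A^kv$ in time $n\cdot t^\omega\cdot\mathrm{polylog}(nkC/\varepsilon)$, where $C$ is a given bound on the norms of $v,A,\dots,A^k$ (Theorem 4). Transient distributions, finite-horizon rewards and continuous-time chains follow (Theorem 5).
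3. *Markov Decision Processes (MDPs).* The algorithms of [2] extend to MDPs through strategy iteration. In contrast, approximating finite-horizon rewards with $k$ in binary is NP-hard for MDPs of treewidth 2 (Theorem 6).

The idea is to run state elimination for all discount factors on a circle at once. Eliminating $s$ states produces rational functions of degree at most $s$ in the discount factor. Wherever their poles lie, the circle can be cut into about $s$ arcs on which these functions are close to polynomials of polylogarithmic degree. Thus every part of the decomposition works at a resolution proportional to its own size. We have not optimized the logarithmic factors or implemented the algorithm.

*Closest Related Works.* With unit-cost exact arithmetic, a near-linear operation count can be assembled from known tools: reduce $z^k$ modulo the characteristic polynomial [9], and apply the fast Krylov products for quasiseparable matrices of De Sa et al. [8]. This route handles polynomials with $\Theta(n)$ coefficients of $\Theta(n)$ bits each, as $(z-\frac12)^n$ already shows, so its bit cost is at least quadratic. For reversible chains the spectrum is real, and polynomial or rational approximation gives fast algorithms [17]. The divide-and-conquer method of Cortinovis, Kressner and Massei [7] for functions of banded matrices also draws its guarantees from low-degree approximation, which is unavailable for $z^k$ on the unit disk. We know of no earlier near-linear bit bound for general MCs of constant treewidth.

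Several of our ingredients are classical. The elimination scheme is nested dissection [13], and Lemma 2 rests on a Bernstein–Walsh growth estimate [21]. Passing moments between levels is borrowed from the fast multipole method [10]. Moroz [14] used piecewise low-degree approximation to remove a similar quadratic bit cost from multipoint evaluation of polynomials.

## 2 Preliminaries

### 2.1 Markov Chains and Finite-Horizon Objectives

*Notation.* For a vector, $\|\cdot\|$ is the maximum norm. For a matrix, it is the induced norm, i.e. the largest absolute row sum. The submatrix of $X$ with rows $U$ and columns $U'$ is $X[U,U']$, and $X^*$ is the conjugate transpose. We write $e(\theta)=e^{2\pi i\theta}$ and regard functions on the unit circle as functions of $\theta\in[0,1]$. The supremum of the norm over an interval $J$ is $\|\cdot\|_J$. A *dyadic interval* is one obtained from $[0,1]$ by repeated halving.

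*Markov Chains.* An MC consists of a directed graph $(V,E)$ with $n$ vertices and a stochastic matrix $P$ that is supported on $E$. Its random walk is $X_0,X_1,\dots$.

*Problems.* Given a horizon $k\ge1$ and an error $\varepsilon\in(0,1)$, we approximate the following.

- *Step-bounded hitting probabilities:* for a target set $\mathfrak T$ and every $u$, the probability that the walk from $u$ has $X_j\in\mathfrak T$ for some $j\le k$.
- *Transient distribution:* the distribution of $X_k$, given that of $X_0$.
- *Finite-horizon rewards:* for $R:E\to\mathbb Q$, a factor $\beta\in(0,1]$ and every $u$, the value $\mathbb E_u\big[\sum_{j<k}\beta^jR(X_j,X_{j+1})\big]$. The case $\beta=1$ is the *total reward*.

### 2.2 Tree Decompositions and Treewidth

*Tree Decompositions.* A tree decomposition is a tree whose nodes $b$, called bags, carry sets $V_b\subseteq V$. The two ends of each edge share a bag, and the bags containing any one vertex form a nonempty subtree. The width is $\max_b|V_b|-1$, and the treewidth is the least possible width. The graph of a square matrix has an edge for each nonzero off-diagonal entry.

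*Balancing.* We are given a decomposition of width $t\ge1$ with $O(n)$ bags. The construction of Bodlaender and Hagerup [5] turns it into a rooted binary decomposition with $O(n)$ bags, height $h=O(\log n)$ and width at most $3t+2$. Each new bag is a union of at most three old ones, and the time is near-linear in $nt$. We always apply this construction first.

### 2.3 Bit Complexity and Polynomials

*Model.* Input numbers have rational real and imaginary parts. The notation $\tilde O$ hides factors polynomial in $\ell=\lceil\log_2(nkC/\varepsilon)\rceil$, where $C\ge2$ is the norm bound of the statement at hand. We use only $\tilde O(1)$ binary digits of each input number, and we omit the quasi-linear time needed to read the input and extract them.

We fix $\omega\in[2,3]$ such that two $w\times w$ matrices of $p$-bit integers can be multiplied in $w^\omega\cdot\mathrm{poly}(p,\log w)$ bit operations. The schoolbook method gives $\omega=3$.

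*Polynomials.* A polynomial on $J=[\alpha,\alpha+|J|]$ is stored by its coefficients in the local variable $\xi_J=(\theta-\alpha)/|J|\in[0,1]$. We use three standard facts [6,16]. They extend from real polynomials to polynomial matrices by applying real linear functionals of norm one.

- **(P1)** If $Z$ has degree at most $d$, then its coefficients have norm at most $2^{O(d)}\|Z\|_J$.
- **(P2)** Interpolation at the $D$ Chebyshev nodes of $J$ has Lebesgue constant at most $1+\frac2\pi\ln D\le D$. So the interpolant of a function $Y$ is within $(1+D)\|Y-T\|_J$ of $Y$, for every polynomial $T$ of degree less than $D$.
- **(P3)** If $Z$ has degree at most $d$, then $\|dZ/d\xi_J\|_J\le2d^2\|Z\|_J$ (Markov's inequality).

By (P3), the maximum of $\|Z\|$ over a grid of mesh at most $1/(2d^2)$ in $\xi_J$ is at least $\|Z\|_J/2$. The procedure $\mathrm{Test}(Z,J,\tau)$ estimates this maximum within $\tau/2$, and accepts iff the estimate is at most $3\tau/2$. It accepts whenever $\|Z\|_J\le\tau$, and acceptance implies $\|Z\|_J\le4\tau$.

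## 3 Algorithms for MCs with Small Treewidth

Section 3.1 expresses step-bounded hitting probabilities as an integral of discounted sums. Section 3.2 contains the approximation lemmas, and Section 3.3 the main algorithm. Section 3.4 extends it to arbitrary matrices, and Section 3.5 derives the remaining objectives.

### 3.1 A Simple Algorithm for Step-Bounded Hitting Probabilities

Make the targets absorbing and let $v$ be the indicator vector of $\mathfrak T$. The decomposition stays valid, and the desired vector is $P^kv$. Let $\lambda=1-\frac1{2k}$, so that $\lambda^k\ge\frac12$. For $|z|=1$, the vector

$$x(z)=(I-\lambda zP)^{-1}v=\sum_{j\ge0}(\lambda z)^jP^jv$$

is a discounted sum with the complex discount factor $\lambda z$. Its $k$-th Fourier coefficient is

$$\hat x(k):=\int_0^1e(-k\theta)\,x(e(\theta))\,d\theta=\lambda^kP^kv.\tag{1}$$

The simple algorithm replaces the integral by an average over $O(k\log(2/\varepsilon))$ equally spaced points [1], and solves one linear system per point. A better choice of points does not suffice to make this fast.

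**Example 1.** Take the deterministic path $u_{2k+1}\to\dots\to u_0$ with target $u_0$, so $n=2k+2$. At $u_i$, the answer is $1$ if $i\le k$ and $0$ otherwise. The discounted sum with factor $\zeta$ is $\zeta^i/(1-\zeta)$.

Suppose that a linear combination $y$ of $r$ such sums has error less than $1/n$. The matrix $(y_{i+j}-y_{i+j+1})_{0\le i,j\le k}$ has rank at most $r$. It also differs from a permutation matrix by less than $1$ in norm, so it is invertible. Hence $r\ge n/2$.

We therefore have to share work between discount factors.

### 3.2 Approximating Rational Functions on the Circle

Let $s\ge1$ and $0<\gamma\le\frac12$. Let $q$ be a nonzero polynomial of degree at most $s$ whose zeros $\zeta_j$, listed with multiplicity, are at distance at least $\gamma$ from the unit circle. Define

$$\rho(\theta)=s+\sum_j\frac1{|e(\theta)-\zeta_j|}.$$

A dyadic interval $J$ is *short for $q$* if $|J|\cdot\rho(\theta_0)\le\frac1{128}$ for some $\theta_0\in J$. Otherwise it is *long*.

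**Lemma 1.** *There are $O(s\log^2(s/\gamma))$ long intervals, and each has length more than $\gamma/(256s)$.*

*Proof.* The length bound follows from $\rho\le2s/\gamma$. So only $O(\log(s/\gamma))$ lengths occur.

Let $e(\theta_j)$ be a point of the circle nearest to $\zeta_j$, and let $\Delta$ be the distance between $\theta$ and $\theta_j$ modulo $1$. Then $4\Delta\le|e(\theta)-e(\theta_j)|\le2|e(\theta)-\zeta_j|$. The $j$-th term of $\rho$ is thus at most $\min(1/\gamma,1/(2\Delta))$, whose integral is $1+\ln(1/\gamma)$. This gives $\int_0^1\rho\le s(2+\ln(1/\gamma))$.

A long interval has $\int_J\rho>\frac1{128}$. So there are $O(s\log(1/\gamma))$ long intervals of each length. ∎

**Lemma 2.** *Let $f=p/q$, where $p$ is a polynomial matrix of degree at most $s$, and suppose $\|f\|\le Q$ on the unit circle. If $J$ is short for $q$, then for every $D\ge1$ there is a polynomial matrix $T(\theta)$ of degree less than $D$ with $\|f-T\|_J\le4Q\cdot2^{-D}$.*

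*Proof.* The factor $\phi_j(z)=(z-\zeta_j)/(1-\bar\zeta_jz)$ has modulus $1$ on the circle. The function $f\prod_{|\zeta_j|<1}\phi_j$ is holomorphic on $|z|\le1$. The function $z^{-s}f\prod_{|\zeta_j|>1}\phi_j$ is holomorphic on $|z|\ge1$, including at infinity. By the maximum principle, each has norm at most $Q$ on its domain.

Let $\theta_0$ witness that $J$ is short. Put $z_0=e(\theta_0)$, $r=8\pi|J|$ and $d_j=|z_0-\zeta_j|=|1-\bar\zeta_jz_0|$. Then $r\rho(\theta_0)<\frac15$. Since $|\zeta_j|\le1+d_j$, every $z$ with $|z-z_0|\le r$ satisfies

$$\frac1{|\phi_j(z)|}\le\frac{1+r+r/d_j}{1-r/d_j}.$$

Whether such a $z$ lies inside or outside the circle, we obtain

$$\|f(z)\|\le Q(1+r)^s\prod_j\frac{1+r+r/d_j}{1-r/d_j}\le Q\,\frac{e^{2r\rho(\theta_0)}}{1-r\rho(\theta_0)}\le2Q.$$

As $|J|\le\frac1{128}$, every complex $\theta$ with $|\theta-\theta_0|\le2|J|$ has $|e(\theta)-z_0|\le e^{4\pi|J|}-1\le r$. So $f(e(\theta))$ is holomorphic and bounded by $2Q$ on this disk. By Cauchy's estimate, the term of order $i$ in its Taylor series at $\theta_0$ has norm at most $2Q\cdot2^{-i}$ on $J$. Let $T$ consist of the terms with $i<D$. ∎

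### 3.3 Computing Step-Bounded Hitting Probabilities in Small Treewidth

We work with systems $B(z)\,x(z)=v$, where $B(z)=B_0+zB_1$ is an $n\times n$ matrix. The graph of the system is the union of the graphs of $B_0$ and $B_1$. We call the system *$C$-bounded* if

$$\|B_0\|,\ \|B_1\|,\ \|v\|\le C\qquad\text{and}\qquad\|B(z)^{-1}\|\le C\ \text{ for all }|z|=1.$$

It is *strongly $C$-bounded* if the last condition also holds for every principal submatrix of $B(z)$. By the Neumann series, the system of Section 3.1 is strongly $2k$-bounded.

In this section we approximate $\hat x(k)$ for a strongly $C$-bounded system. A bottom-up pass eliminates the vertices, and a top-down pass evaluates the integral.

*Exact Elimination.* As in [2], we add to every bag a vertex $\hat{\mathbf 1}$ with value $x_{\hat{\mathbf 1}}=1$. Let $W(z)$ be $B(z)$ extended by the column $-v$ and a zero row, both indexed by $\hat{\mathbf 1}$. The system becomes $Wx=0$.

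For a bag $b$, let $\partial_b$ be the set of vertices that it shares with its parent. At the root, let $\partial_b=\{\hat{\mathbf 1}\}$. Put $S_b=V_b\setminus\partial_b$, and let $U_b$ be the union of the sets $S_{b'}$ over the subtree of $b$. The sets $S_b$ partition $V$. A vertex of $U_b$ occurs only in the subtree of $b$, so all its neighbors lie in $U_b\cup\partial_b$. Define

$$G_b=-W[U_b,U_b]^{-1}\,W[U_b,\partial_b],\qquad H_b=G_b[S_b,\partial_b],$$

$$F_b=W[\partial_b,U_b]\,G_b,\qquad M_b=W[V_b,V_b]+\sum_cF_c.$$

Here $c$ ranges over the children of $b$, and $F_c$ is padded with zeros. The matrix $F_b$ holds the edges that are created by eliminating $U_b$. We write $S$ and $\partial$ when $b$ is clear, and we set $Q=15C^3$.

**Lemma 3.** *On the unit circle, the following hold for every bag $b$.*

1. *$x[S]=H_b\,x[\partial]$.*
2. *$M_b[S,S]\,H_b+M_b[S,\partial]=0$ and $F_b=\sum_cF_c[\partial,\partial]+M_b[\partial,S]\,H_b$.*
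3. *The norms of $x$, $H_b$, $F_b$, $M_b$ and $M_b[S,S]^{-1}$ are at most $Q$.*
4. *$H_b=p_b/q_b$, where $q_b=\det B[U_b,U_b]$ and the polynomial matrix $p_b$ have degree at most $|U_b|$. All zeros of $q_b$ are at distance at least $C^{-2}$ from the circle.*

*Proof.* A vector $y$ on $U_b\cup\partial_b$ satisfies the rows $U_b$ of $Wy=0$ iff $y[U_b]=G_b\,y[\partial_b]$. This gives (1).

Choose $y[\partial_b]$ arbitrarily and extend it in this way. Then $y[U_c]=G_c\,y[\partial_c]$ for each child $c$, and so $W[V_b,U_c]\,y[U_c]=F_c\,y[V_b]$. Substituting this into the rows $S$ of $Wy=0$ gives the first identity of (2). Substituting it into $F_b\,y[\partial_b]=W[\partial_b,U_b]\,y[U_b]$ gives the second.

For (3), the definitions yield $\|x\|\le C^2$, $\|W\|\le3C$, $\|G_b\|\le3C^2$, $\|F_b\|\le6C^3$ and $\|M_b\|\le15C^3$. There are no edges between the sets $U_c$ of different children, so $M_b[S,S]$ is the Schur complement of $B[U_b,U_b]$ onto $S$. Its inverse is therefore a submatrix of $B[U_b,U_b]^{-1}$.

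The degree bounds in (4) follow from Cramer's rule. If $|z_0|=1$ and $|z-z_0|<C^{-2}$, then $B(z)[U_b,U_b]$ differs from $B(z_0)[U_b,U_b]$ by less than $1/C$ in norm, so it is invertible. ∎

*The Bottom-Up Pass.* Let $D$ be the least integer with $D\ge70$ and

$$(3Q\Gamma)^{h+1}\,2^{-D}\le\varepsilon/2,\qquad\text{where }\Gamma=200DQ^5.\tag{2}$$

Then $D=O(\ell^2)$. Put $\eta_g=\Gamma^g2^{-D}$. By (2), $\eta_g\le1/\Gamma$ for all $g\le h$.

For each bag $b$, Algorithm 1 builds a partition $\Pi_b$ of $[0,1]$ into dyadic intervals. On each interval it stores polynomial approximations $\tilde H_b$ and $\tilde F_b$. The algorithm does not know the zeros of $q_b$. It finds suitable intervals by testing a residual.

The matrix $\tilde W$ is obtained from $W$ by replacing $e(\theta)$ with its Taylor polynomial of degree $D-1$ at the left end of $J$. Hence

$$\|\tilde W-W\|_J\le C(2\pi)^D/D!\le C\cdot4^{-D}\le2^{-D}.$$

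The operation `round` returns a polynomial matrix that is within $\eta$ of its argument on $J$, has no larger degree, and has coefficients with $O(D)$ fractional bits. Leaves have height $0$.

```
Algorithm 1: Eliminate(b)
 1  for each child c of b: Eliminate(c)
 2  g ← height of b;  η ← η_g;  τ ← 20·D·Q³·η;  Π_b ← ∅
 3  Work ← common refinement of the Π_c   ({[0,1]} if b is a leaf)
 4  while Work ≠ ∅:
 5      remove an interval J from Work
 6      M̃ ← round( W̃[V_b,V_b] + Σ_c F̃_c )
 7      H̃ ← round( interpolant of Y = −M̃[S,S]⁻¹·M̃[S,∂]
                    at the D Chebyshev nodes of J )
 8      Z ← M̃[S,S]·H̃ + M̃[S,∂]
 9      if S = ∅ or Test(Z, J, τ) accepts:
10          add J to Π_b
11          on J, set H̃_b ← H̃ and F̃_b ← round( Σ_c F̃_c[∂,∂] + M̃[∂,S]·H̃ )
12      else: add both halves of J to Work
```

**Lemma 4.** *At a bag $b$ of height $g$, Algorithm 1 halves only intervals that are long for $q_b$, and so it terminates. Afterwards, $\tilde H_b$ and $\tilde F_b$ are within $\eta_{g+1}$ of $H_b$ and $F_b$ on every interval of $\Pi_b$.*

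*Proof.* We use induction on $g$. Fix an interval $J$ taken in Line 5. All norms below are taken over $J$.

The matrix $\tilde W$, the at most two children and the rounding each contribute an error of at most $\eta$. So $\|\tilde M-M_b\|\le4\eta\le1/(2Q)$. By Lemma 3(3), $\tilde M[S,S]$ is invertible throughout $J$, and both $\tilde M$ and $\tilde M[S,S]^{-1}$ have norm at most $2Q$. By Lemma 3(2),

$$Y-H_b=-\tilde M[S,S]^{-1}\,(\tilde M-M_b)[S,V_b]\begin{pmatrix}H_b\\ I\end{pmatrix},\qquad\text{so}\qquad\|Y-H_b\|\le8Q^2\eta.$$

We also have $Z=\tilde M[S,S]\,(\tilde H-Y)$.

Suppose that $J$ is short. Lemma 2 and Lemma 3(4) give a polynomial $T$ of degree less than $D$ with $\|H_b-T\|\le4Q\eta$. Hence $\|Y-T\|\le9Q^2\eta$. By (P2),

$$\|\tilde H-Y\|\le(1+D)\cdot9Q^2\eta+\eta\le10DQ^2\eta.$$

Therefore $\|Z\|\le\tau$, and $J$ is accepted.

Now suppose that $J$ is accepted, whether or not it is short. Then $\|Z\|\le4\tau$, so

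$$\|\tilde H-H_b\|\le2Q\cdot4\tau+8Q^2\eta\le161DQ^4\eta\le\eta_{g+1}.$$

In particular $\|\tilde H\|\le2Q$. Comparing Line 11 with Lemma 3(2) gives

$$\|\tilde F_b-F_b\|\le2\eta+4\eta\cdot2Q+Q\cdot161DQ^4\eta+\eta\le\Gamma\eta=\eta_{g+1}.\qquad∎$$

**Lemma 5.** *We have $\sum_b|\Pi_b|=O(n\ell^4)$, and Algorithm 1 takes $\tilde O(n\cdot t^\omega)$ bit operations in total.*

*Proof.* By Lemmas 1, 3(4) and 4, the bag $b$ performs $O(|U_b|\,\ell^2)$ halvings, and all intervals have length at least $2^{-O(\ell)}$. Each vertex lies in at most $h+1$ sets $U_b$. So there are $O(n\ell^3)$ halvings overall. Each one creates a breakpoint, which appears in the partitions of at most $h+1$ bags. This proves the first claim.

The bag $b$ examines at most $2|\Pi_b|$ intervals. It remains to show that each costs $\tilde O(t^\omega)$. All matrices have dimension at most $w=\max_b|V_b|=O(t)$. The degree of $\tilde H$ is less than $D$, so by induction all degrees at height $g$ are at most $(g+2)D$. By (P1), all stored coefficients have $\tilde O(1)$ bits. Changes of local variable, sums, products and $\mathrm{Test}$ therefore cost $\tilde O(t^\omega)$.

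The Lagrange basis polynomials in Line 7 have coefficients of size $2^{O(D)}$, by (P1) and (P2). So it suffices to compute $Y$ at each node to $O(D)$ bits. At a node, the singular values of $X=\tilde M[S,S]$ lie in $[1/(2Qw),\,2Qw]$. Put $\kappa=(2Qw)^{-2}$ and $N=I-\kappa X^*X$. The matrix $N$ is Hermitian with spectrum in $[0,1-\kappa^2]$. As in [15], we use

$$X^{-1}=\kappa\prod_{j\ge0}\big(I+N^{2^j}\big)\cdot X^*.$$

The first $O(\ell)$ factors give the required accuracy. All powers and partial products have norm $2^{O(\ell)}$, so each multiplication loses $O(\ell)$ bits of absolute accuracy. Hence $O(\ell)$ matrix products on $\tilde O(1)$-bit numbers suffice. ∎

*The Top-Down Pass.* Define $\tilde x$ from the root downwards by $\tilde x_{\hat{\mathbf 1}}=1$ and $\tilde x[S_b]=\tilde H_b\,\tilde x[\partial_b]$. Lemma 3(1) gives

$$\tilde x[S]-x[S]=\tilde H_b\,(\tilde x[\partial]-x[\partial])+(\tilde H_b-H_b)\,x[\partial].$$

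Each level thus multiplies the error by at most $2Q$ and adds at most $Q\eta_{h+1}$. By (2),

$$\|\tilde x-x\|_{[0,1]}\le(3Q)^{h+1}\eta_{h+1}\le\varepsilon/2.\tag{3}$$

We cannot afford to construct $\tilde x$, because each of its $n$ coordinates may have $\Omega(n)$ pieces. However, a bag only needs a few moments of $\tilde x$ on the intervals of its own partition.

**Lemma 6.** *After Algorithm 1, the integrals $\int_0^1e(-k\theta)\,\tilde x_u(\theta)\,d\theta$ can be computed for all $u\in V$, up to error $\varepsilon/2$, in $\tilde O(n\cdot t^2)$ bit operations.*

*Proof.* Define the moments

$$\mu_u(J,a)=\int_Je(-k\theta)\,\xi_J(\theta)^a\,\tilde x_u(\theta)\,d\theta.$$

A bag $b$ at depth $j$ receives them for all $u\in\partial_b$, $J\in\Pi_b$ and $0\le a\le(h+1-j)D$.

At the root, only $u=\hat{\mathbf 1}$ occurs. If $J$ has left end $\alpha$, the moment is $|J|\,e(-k\alpha)\,I_a$, where $I_a=\int_0^1e^{-i\nu\xi}\xi^a\,d\xi$ and $\nu=2\pi k|J|$. If $k|J|\le1$, we integrate the exponential series term by term. Otherwise we use

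$$I_0=\frac{1-e^{-i\nu}}{i\nu},\qquad I_a=\frac{aI_{a-1}-e^{-i\nu}}{i\nu},$$

which loses $O(a\log a)$ bits. The phases $k\alpha$ and $k|J|$ are dyadic, and we reduce them modulo $1$ exactly. So each root moment can be computed to $\tilde O(1)$ bits in time $\tilde O(1)$.

Now consider any bag $b$, at depth $j$. On $J\in\Pi_b$, write $\tilde H_b=\sum_{r<D}H_{J,r}\,\xi_J^r$. For $a\le(h-j)D$, the vector of moments on $S$ is

$$\mu_S(J,a)=\sum_{r<D}H_{J,r}\;\mu_\partial(J,a+r).\tag{4}$$

For each $u\in S$ we output $\sum_{J\in\Pi_b}\mu_u(J,0)$.

Let $c$ be a child of $b$. Every $J'\in\Pi_c$ is a union of intervals $J\in\Pi_b$. On such a $J$ we have $\xi_{J'}=\sigma_J\xi_J+\sigma'_J$, where $\sigma_J,\sigma_J'\ge0$ and $\sigma_J+\sigma_J'\le1$. For $u\in\partial_c\subseteq V_b$ and $a\le(h-j)D$, we pass to $c$ the values

$$\mu_u(J',a)=\sum_{J\subseteq J'}\ \sum_{r\le a}\binom ar\sigma_J^r(\sigma'_J)^{a-r}\,\mu_u(J,r).\tag{5}$$

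These are exactly the moments that $c$ needs.

Equations (4) and (5) take $\tilde O(|\Pi_b|\cdot t^2)$ arithmetic operations. By (P1), equation (4) magnifies absolute errors by at most $2^{O(D)}$. Equation (5) and the output sum magnify them by at most $|\Pi_b|$. There are $h+1$ levels, so numbers with $O((h+1)D)$ bits suffice. Summing over the bags with Lemma 5 gives the bound. ∎

Lemmas 5 and 6, together with (3), prove our basic result.

**Theorem 1.** *Given a strongly $C$-bounded system with $n$ unknowns and a tree decomposition of its graph with width $t$, all entries of $\hat x(k)$ can be computed deterministically, up to additive error $\varepsilon$, in $n\cdot t^\omega\cdot\mathrm{polylog}(nkC/\varepsilon)$ bit operations.*

We apply Theorem 1 to the system of Section 3.1, with $C=2k$ and error $\varepsilon/4$. By (1), it remains to multiply by $\lambda^{-k}\le2$, which we approximate within $\varepsilon/4$ by repeated squaring.

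**Theorem 2.** *Given an MC with $n$ vertices, a tree decomposition of width $t$, a target set and a horizon $k$, the step-bounded hitting probabilities of all vertices can be computed deterministically, up to additive error $\varepsilon$, in $n\cdot t^\omega\cdot\mathrm{polylog}(nk/\varepsilon)$ bit operations.*

*Remark.* The same bottom-up pass serves all horizons $k'\le k$, since $\lambda^{k'}\ge\frac12$. Each further horizon costs only $\tilde O(n\cdot t^2)$.

### 3.4 Computing Powers of Matrices with Small Treewidth

In a general $C$-bounded system, a principal submatrix may be singular somewhere on the circle, and then elimination breaks down. We avoid this with the regularization that underlies quasi-definite matrices [20].

Let $\delta=\varepsilon/(2nC^2)$ and consider

$$\begin{pmatrix}\delta I&B_0+zB_1\\-(zB_0^*+B_1^*)&z\delta I\end{pmatrix}\begin{pmatrix}y\\x'\end{pmatrix}=\begin{pmatrix}v\\0\end{pmatrix}.\tag{6}$$

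This system is again linear in $z$. Doubling each vertex in each bag gives a decomposition of its graph with width $2t+1$.

Let $|z|=1$, so that $zB_0^*+B_1^*=zB(z)^*$. After dividing the second block row by $z$, the matrix in (6) is $\delta I$ plus a skew-Hermitian matrix. The same holds for each principal submatrix, whose inverse therefore has spectral norm at most $1/\delta$. Hence (6) is strongly $(2n/\delta)$-bounded.

Eliminating $y$ gives $(I+\delta^2K)\,x'=x$, where $K=B^{-1}(B^{-1})^*$ is positive semidefinite with spectral norm at most $nC^2$. Thus $\|x'\|_2\le\|x\|_2\le\sqrt n\,C^2$, and

$$\|x-x'\|\le\delta^2\cdot nC^2\cdot\sqrt n\,C^2\le\varepsilon/2.$$

So it suffices to apply Theorem 1 to (6) with error $\varepsilon/2$.

**Theorem 3.** *Theorem 1 holds for all $C$-bounded systems.*

Now suppose that $\|v\|\le C$ and $\|A^j\|\le C$ for $1\le j\le k$. Let $\lambda$ approximate $(3C)^{-1/k}$ from below, within $1/(12kC)$. Since $\lambda\mapsto\lambda^k$ is $k$-Lipschitz on $[0,1]$, we have $\frac1{4C}\le\lambda^k\le\frac1{2C}$.

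It follows that $\|(\lambda A)^k\|\le\frac12$, and so $\|(\lambda A)^j\|\le C\cdot2^{-\lfloor j/k\rfloor}$ for all $j\ge0$. These norms sum to at most $2kC$. Hence the system $(I-\lambda zA)\,x=v$ is $2kC$-bounded, and $\hat x(k)=\lambda^kA^kv$. We apply Theorem 3 with error $\varepsilon/(8C)$ and multiply by $\lambda^{-k}\le4C$, computed to $O(\ell)$ bits.

**Theorem 4.** *Let $A$ be a complex $n\times n$ matrix, given with a tree decomposition of its graph with width $t$. Given $v$, $k$ and a bound $C\ge2$ on $\|v\|,\|A\|,\dots,\|A^k\|$, all entries of $A^kv$ can be computed deterministically, up to additive error $\varepsilon$, in $n\cdot t^\omega\cdot\mathrm{polylog}(nkC/\varepsilon)$ bit operations.*

### 3.5 Computing Transient Distributions and Finite-Horizon Rewards

*Transient Distributions.* If $X_0$ has distribution $v$, then $X_k$ has distribution $(P^{\mathsf T})^kv$. All powers of $P^{\mathsf T}$ have norm at most $n$. Theorem 4 with error $\varepsilon/n$ gives $\ell_1$-error $\varepsilon$.

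*Finite-Horizon Rewards.* Let $R_{\max}\ge1$ bound the absolute rewards, and let $r_u=\sum_{u'}P[u,u']\,R(u,u')$. The desired vector is $\sum_{j<k}\beta^jP^jr$. It forms the first $n$ entries of the last column of $A^k$, where

$$A=\begin{pmatrix}\beta P&r\\0&1\end{pmatrix}.$$

Adding the new vertex to every bag increases the width by one. Moreover, $\|A^j\|\le1+kR_{\max}$ for $j\le k$. So Theorem 4 applies.

*Continuous Time.* Let $L$ be the generator of a continuous-time MC with exit rates at most $\Lambda$, and let $T$ be a time bound. Put $a=\Lambda T$, $k=\lceil8(a+1)^2/\varepsilon\rceil$ and $P=I+TL/k$. Both $P$ and $e^{TL/k}$ are stochastic. Since $\|TL/k\|\le2a/k\le1$, they differ by at most $(2a/k)^2$ in norm. Telescoping gives

$$\|e^{TL}-P^k\|\le4a^2/k\le\varepsilon/2.$$

So we may use the discrete chain $P$ with horizon $k$. For hitting probabilities, we first make the targets absorbing.

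**Theorem 5.** *Given a chain with $n$ vertices and a tree decomposition of width $t$, the following can be computed deterministically.*

1. *The distribution after $k$ steps, up to $\ell_1$-error $\varepsilon$, in $n\cdot t^\omega\cdot\mathrm{polylog}(nk/\varepsilon)$ bit operations.*
2. *The $k$-step rewards of all vertices, up to additive error $\varepsilon$, in $n\cdot t^\omega\cdot\mathrm{polylog}(nkR_{\max}/\varepsilon)$ bit operations.*
3. *In continuous time with exit rates at most $\Lambda$, the probabilities of hitting a target set by time $T$ from all vertices (additive error $\varepsilon$) and the distribution at time $T$ ($\ell_1$-error $\varepsilon$), in $n\cdot t^\omega\cdot\mathrm{polylog}(n(2+\Lambda T)/\varepsilon)$ bit operations.*

## 4 Hardness for MDPs with Small Treewidth

In an MDP, a player chooses the successor at some of the vertices. With a finite horizon, her choice may depend on the time. Computing optimal actions exactly is EXPTIME-complete on general graphs when $k$ is given in binary [4]. The Chinese-remainder encoding of Stockmeyer and Meyer [18] shows that the problem stays hard with small treewidth and approximation.

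Take a 3-CNF formula with $r$ variables and $m$ clauses, and let $p_1,\dots,p_r$ be the first $r$ primes. An integer $j$ encodes the assignment in which variable $i$ is true iff $p_i$ divides $j$. Every assignment is encoded by some $j$ with $0\le j<p_1\cdots p_r$.

For each clause $c$, create a deterministic cycle with edges $(c,j)\to(c,j+1)$, where $j$ is taken modulo the product of the primes of the variables in $c$. Let $\varphi(c,j)=1$ if the assignment encoded by $j$ satisfies $c$, and let $\varphi(c,j)=0$ otherwise.

Add a player vertex $u$ with a self-loop and an edge to a probabilistic vertex $u'$. From $u'$, move to $(c,0)$ for a uniformly random clause $c$. Put $\varphi(u)=\varphi(u')=0$, and give each edge $(y,y')$ the reward $\varphi(y')-\varphi(y)$. Finally, let $k=p_1\cdots p_r+1$.

The MDP has polynomial size, and $k$ has $O(r\log r)$ bits. Its graph consists of disjoint cycles attached to a star, so it has treewidth at most 2.

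The total reward of a $k$-step walk from $u$ telescopes to $\varphi(X_k)$. The player's only choice is the number $i$ of times she takes the self-loop. If $i>k-2$, the reward is $0$. Otherwise, the expected reward is the fraction of clauses satisfied by the assignment encoded by $k-2-i$. The optimum is therefore $1$ if the formula is satisfiable, and at most $1-1/m$ if it is not. Error $\varepsilon=1/(3m)$ separates these cases.

**Theorem 6.** *Unless P = NP, the optimal $k$-step total reward of an MDP cannot be approximated up to additive error $\varepsilon$ in time polynomial in the size of the MDP, $\log k$ and $1/\varepsilon$. This holds even for treewidth 2, one player vertex and rewards in $\{-1,0,1\}$.*
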